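# Lower Bounds for Tolerant Active Testing of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Can we tell how well a linear classifier would fit the data using far fewer labels than it takes to find one? Under the $n$-dimensional Gaussian distribution, about $\sqrt n$ labels decide whether the target is exactly a halfspace, and about $\sqrt n$ labels estimate the best error when the noise is logistic. For arbitrary targets and labels chosen from an unlabeled pool, the known bounds have ranged from $\tilde\Omega(n^{1/3})$ to the $O(n)$ cost of learning.

We show that estimating the error of the best halfspace to within $\pm\varepsilon$ takes $\tilde\Theta(n/\varepsilon^2)$ labels, even when they are chosen adaptively from a pool of polynomial size. Estimation is therefore as hard as agnostic learning. We then consider the coarser task of distinguishing error at most $\varepsilon_1$ from error at least $\varepsilon_2$, for constants $\varepsilon_1<\varepsilon_2$. It takes (1) $\tilde\Theta(n)$ labels when $\varepsilon_2\le(1+c)\varepsilon_1$, and (2) $n^{1-\Theta(\varepsilon_2^4/\varepsilon_1^2)}$ labels when $\varepsilon_2$ lies between $\varepsilon_1$ and $\sqrt{\varepsilon_1}$, up to logarithmic factors at the two endpoints. Our main tool is the adaptive form of Ingster's method, which was developed for partially observable reinforcement learning and which we apply to complex-valued shifts of the hidden parameter.

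## 1 Introduction

**Table 1.** Label complexity for Gaussian halfspaces with a pool of polynomial size. Our results are marked with theorem numbers. In the first three rows, $\varepsilon_1,\varepsilon_2$ are fixed and $n\to\infty$. The exact range for the second row is given in Corollary 5. None of the upper bounds needs a pool.

| Problem | Upper bound | Lower bound |
|---|---|---|
| $\varepsilon_1=0$ | $\tilde O(\sqrt n)$ (Balcan et al., 2012) | $\tilde\Omega(n^{1/3})$ (Balcan et al., 2012) |
| $\varepsilon_1\ll\varepsilon_2\ll\sqrt{\varepsilon_1}$ | $n^{1-c\varepsilon_2^4/\varepsilon_1^2}$ (Theorem 4) | $n^{1-C\varepsilon_2^4/\varepsilon_1^2}$ (Theorem 3) |
| $\varepsilon_2\le(1+c)\varepsilon_1$ | $O(n)$ (learning) | $\Omega(n/\log n)$ (Theorem 1) |
| Estimation to $\pm\varepsilon$ | $O(n/\varepsilon^2)$ (learning) | $\tilde\Omega(n/\varepsilon^2)$ (Corollary 2) |

Labels are often expensive while unlabeled data are cheap. Before paying to train a model, one would like to check at low cost whether the model class can fit the data at all. Balcan et al. (2012) formalized this as *active testing*: the algorithm sees a large unlabeled pool, buys a few labels, and decides whether the target belongs to the class. Their two main examples were unions of intervals and Gaussian halfspaces. Both can be tested with far fewer labels than they can be learned.

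Real targets rarely belong to the class exactly, so the more useful question is how large the best error in the class is. This is the subject of *tolerant* testing (Parnas et al., 2006). Blum and Hu (2018) introduced its active version and solved it for unions of intervals, with a number of labels independent of the number of intervals.

To our knowledge the case of halfspaces has remained open, and there were reasons to expect a sublinear answer. Kong and Valiant (2018) estimate the best error from $O(\sqrt n)$ labels under a logistic model. With membership queries, De et al. (2021) estimate it for arbitrary targets at a cost independent of $n$.

This paper resolves the question, with the following contributions.

- We prove that estimating the best error takes as many labels as agnostic learning, up to logarithmic factors (Section 3.1). A nearly linear number of labels is needed even for a $(1+c)$-factor approximation, at every noise level.
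- We prove that polynomially many labels can be saved when the gap is wide, and that the exponent of the saving is $\Theta(\varepsilon_2^4/\varepsilon_1^2)$. The lower bound is in Section 3.2 and the matching tester is in Section 5.1.
- We develop a complex-shift version of Ingster's method that handles adaptive selection from a pool (Section 4). It continues to work when the number of labels is much larger than the dimension.

### 1.1 Related work

**Testing halfspaces.** Matulef et al. (2010) test Gaussian halfspaces by estimating the norm of the Chow vector $\mathbb E[f(x)x]$. Balcan et al. (2012), Harms (2019) and Chen et al. (2026a) estimate this norm from random examples. Harms also shows that the test tolerates a small amount of noise. Without an assumption on the distribution, testing is nearly as hard as learning (Blais et al., 2021; Chen and Patel, 2022). Chen et al. (2026b) study an intermediate, distribution-robust model. In our lower bounds the distribution is exactly Gaussian, and all of the difficulty comes from the labels.

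**Lower bounds for adaptive algorithms.** Our starting point is the work of Chen et al. (2023) on revealing POMDPs. They hide a uniformity testing problem inside an interactive one. They then bound the divergence between a mixture and a reference model (Ingster and Suslina, 2003) by multiplying one-step conditional moments along the interaction. Lemma B.1 is this argument with a complex alternative.

Balcan et al. (2012) handle adaptivity by bounding a likelihood ratio on every small subset of the pool, and Proposition C.2 follows their plan. Kong et al. (2020) prove an adaptive lower bound of square-root type for value estimation in contextual bandits. Diakonikolas et al. (2024) prove pool-based lower bounds for *learning* biased halfspaces.

**Hidden directions and moment matching.** Labels that depend on one hidden direction and match low-order moments are a standard source of hardness (Diakonikolas et al., 2017, 2021). Periodic labels appear in cryptographic hardness results for halfspaces (Bruna et al., 2021; Tiegel, 2023; Diakonikolas et al., 2023). We borrow both constructions. For random examples, their information-theoretic analysis against uniformly random labels is a standard second-moment calculation. That calculation does not apply when the algorithm chooses its examples. The ratio $\varepsilon_1/\varepsilon_2^2$ also governs tolerant testing of discrete distributions (Canonne et al., 2022), where it enters as a multiplicative factor. Here it enters the exponent.

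## 2 Preliminaries

**Halfspaces.** Examples are drawn from $N(0,I_n)$. Let $\mathcal H$ consist of the functions $\operatorname{sign}(\langle w,x\rangle-\theta)$, including the two constants. For measurable $m:\mathbb R^n\to[-1,1]$, define
$$\operatorname{opt}(m)=\min_{h\in\mathcal H}\tfrac12\big(1-\mathbb E[m(x)h(x)]\big).$$
The minimum exists because $\mathcal H$ is compact in the Gaussian $L^1$ norm. For a target $f:\mathbb R^n\to\{\pm1\}$, $\operatorname{opt}(f)$ is the error of the best halfspace.

**Testing goals.** A $(u,q)$-*algorithm* sees a pool of $u$ independent examples and adaptively requests the labels of at most $q\le u$ of them. It is *passive* if $u=q$. For $0<\varepsilon_1<\varepsilon_2<1/2$, it is an $(\varepsilon_1,\varepsilon_2)$-*tester* if it satisfies both of the following:

- It accepts with probability at least $2/3$ whenever $\operatorname{opt}(f)\le\varepsilon_1$.
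- It rejects with probability at least $2/3$ whenever $\operatorname{opt}(f)\ge\varepsilon_2$.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. The polynomials $H_j$ are the orthonormal Hermite polynomials, and $\hat g_j=\mathbb E[g(\xi)H_j(\xi)]$ for $\xi\sim N(0,1)$. The noise operator is
$$T_sg(z)=\mathbb E\,g\big(sz+\sqrt{1-s^2}\,\xi\big)=\sum_js^j\hat g_jH_j(z).$$

In all lower bounds, $n$ exceeds an absolute constant and
$$n\le u\le\exp(n^{1/4}),\qquad L=\log u .$$
Smaller pools are covered too, since an algorithm may ignore examples.

### 2.1 Known upper and lower bounds

By uniform convergence, the smallest empirical error on $O(n/\varepsilon^2)$ random examples is within $\varepsilon$ of $\operatorname{opt}(f)$. This gives a tester with $O(n/(\varepsilon_2-\varepsilon_1)^2)$ labels. We know of no sublinear tester for $\varepsilon_2\ll\sqrt{\varepsilon_1}$ in earlier work.

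In the other direction, a tolerant tester is also an exact tester. It therefore inherits the bounds of Balcan et al. (2012), which are $\Omega((n/\log n)^{1/3})$ for polynomial pools and $\Omega(\sqrt{n/\log n})$ in the passive case.

## 3 Lower bounds

### 3.1 Narrow gaps and error estimation

Our first result concerns thresholds whose relative gap is at most a small constant. The proof is in Appendix C.

**Theorem 1 (Lower bound for narrow gaps).** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon_1<\varepsilon_2<1/2$, and suppose that $\rho=(\varepsilon_2-\varepsilon_1)/\varepsilon_2\le c$. Then every $(\varepsilon_1,\varepsilon_2)$-tester with pool size $u$ uses*
$$q\ \ge\ \frac{cn}{L}\cdot\max\left\{1,\ \frac{1}{\rho^2L^2\log(1/\rho)}\right\}$$
*labels.*

An estimator with accuracy $\varepsilon$ is a $(\frac14-3\varepsilon,\frac14)$-tester, which gives the following.

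**Corollary 2 (Estimation is as hard as learning).** *For $\varepsilon\le c$, any algorithm that estimates $\operatorname{opt}(f)$ to within $\pm\varepsilon$ with probability $2/3$ uses*
$$\Omega\!\left(\frac{n}{\varepsilon^2L^3\log(1/\varepsilon)}\right)$$
*labels. For pools of size $\operatorname{poly}(n/\varepsilon)\le\exp(n^{1/4})$, the label complexity is thus $\tilde\Theta(n/\varepsilon^2)$.*

**Implications.**

- The $\sqrt n$ estimator of Kong and Valiant (2018) has no agnostic counterpart, even with exactly Gaussian examples and adaptive labeling.
- The dimension-free estimator of De et al. (2021) needs its membership queries. A pool of size $\exp(n^{o(1)})$ still leaves the cost at $n^{1-o(1)}$ for a small constant $\varepsilon$.
- The hardness does not depend on labels being close to pure noise. Theorem 1 allows $\varepsilon_2$ to be arbitrarily small.

### 3.2 Wide gaps

The next result covers every $\varepsilon_2$ up to a constant multiple of $\sqrt{\varepsilon_1}$. The proof is in Appendix D.

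**Theorem 3 (Lower bound for wide gaps).** *Let $\varepsilon_1<\varepsilon_2\le c\sqrt{\varepsilon_1}$, and let $n$ be sufficiently large in terms of $\varepsilon_1$. Then every $(\varepsilon_1,\varepsilon_2)$-tester with pool size $u$ uses*
$$q\ \ge\ c\left(\frac{\varepsilon_1^2\,n}{L^2}\right)^{1-C\varepsilon_2^4/\varepsilon_1^2}$$
*labels.*

**Implications.** Fix $\delta>0$ and $\beta>1/2$. No algorithm with $O(n^{1-\delta})$ labels and a polynomial pool can distinguish error $\varepsilon$ from error $\varepsilon^\beta$ once $\varepsilon$ is a small enough constant. In particular, no constant-factor approximation of $\operatorname{opt}(f)$ works at all noise levels with one sublinear exponent.

## 4 Proof overview

We describe a simplified instance for Corollary 2, ignoring absolute constants.

### 4.1 Construction of hard instance

Under the reference model, labels are fair coins and the best error is $1/2$. Under the alternative, we draw $w\sim N(0,I_n)$ and give the example $x$ a label with mean
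$$\beta\sin(\lambda\langle w,v\rangle),\qquad v=x/\sqrt n .$$
The halfspace $\operatorname{sign}\langle w,x\rangle$ then has advantage $\varepsilon\approx\beta/\lambda$. An estimator must therefore solve a uniformity testing problem on the labels that it chooses to see.

### 4.2 Calculation of lower bound

Ingster's method compares two independent parameters $w,w'$. In the instances of Chen et al. (2023), each informative step contributes a factor controlled by the overlap of the two parameters, so it is enough to count informative steps. Here the factor is
$$1+\beta^2\sin(\lambda\langle w,v\rangle)\sin(\lambda\langle w',v\rangle),$$
and it depends on the chosen example. Bounding it by its maximum loses all dependence on $n$.

We compare a different pair of parameters. The next label is biased only if the posterior characteristic function of $\langle w,v\rangle$ is non-negligible at frequency $\lambda$. Let $Z(w)$ be the likelihood of the transcript $\tau$ so far. A Gaussian change of variables gives
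$$\mathbb E\big[e^{\mathrm i\lambda\langle w,v\rangle}\mid\tau\big]
=e^{-\lambda^2\|v\|^2/2}\ \mathbb E\!\left[\frac{Z(w+\mathrm i\lambda v)}{Z(w)}\,\Big|\,\tau\right].$$

The ratio on the right compares $w$ with a complex shift of itself. Every other pool vector has inner product at most about $\sqrt{L/n}$ with $v$. So each step multiplies the second moment of the ratio by at most $1+\beta^2\lambda^4L/n$, whichever example is chosen.

The prefactor $e^{-\lambda^2/2}$ dominates as long as $q\ll n/(\beta^2\lambda^2L)$. Taking $\lambda^2\approx L$ pays for a union bound over the pool and gives $q\gtrsim n/(\varepsilon^2L^3)$.

### 4.3 Remark on actual constructions

The full proofs have three further ingredients.

- To reach small noise levels, we make the labels noiseless outside a slab and plant the signal inside it.
- For a constant relative gap we cannot afford $\lambda\to\infty$. We replace the sine by a function with eight vanishing Hermite coefficients.
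- For Theorem 3 both models depend on $w$. One has noise of mass $\varepsilon_2$ next to the decision boundary. A perturbation of mass $\varepsilon_2^2\sqrt k$ reproduces the first $k$ Hermite coefficients of that noise, so we can take $k\approx\varepsilon_1^2/\varepsilon_2^4$. The same complex-shift bound, combined with Cauchy's formula, shows that the higher coefficients are invisible.

## 5 Discussions

### 5.1 A matching tester for wide gaps

The exponent in Theorem 3 has the right order, and no pool is needed to attain it. The proof is in Appendix E.

**Theorem 4 (Upper bound for wide gaps).** *Suppose that $\varepsilon_2\ge C\varepsilon_1\sqrt{\log(1/\varepsilon_1)}$. For some integer $k\le C\big(\varepsilon_1^2/\varepsilon_2^4+\log(1/\varepsilon_2)\big)$, there is a passive $(\varepsilon_1,\varepsilon_2)$-tester that uses*
$$(2/\varepsilon_2)^{Ck}\,n^{1-1/(k+1)}$$
*labels.*

The tester has too few labels to find the direction of the Chow vector. It can nevertheless estimate the first $k$ Hermite coefficients of $f$ along that direction, and these are enough to decide. Combining Theorems 3 and 4 gives the exponent.

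**Corollary 5 (The price of tolerance).** *Fix $\varepsilon_1,\varepsilon_2$ with*
$$C\varepsilon_1\log^{1/2}(1/\varepsilon_1)\ \le\ \varepsilon_2\ \le\ c\sqrt{\varepsilon_1}\,\log^{-1/4}(1/\varepsilon_1).$$
*As $n\to\infty$, the label complexity of $(\varepsilon_1,\varepsilon_2)$-testing is $n^{1-\Theta(\varepsilon_2^4/\varepsilon_1^2)}$, with absolute constants in the $\Theta$. This holds both for passive testers and for pools of polynomial size.*

### 5.2 Towards closing the gaps

We have not optimized the logarithmic factors or the constants in the exponent. Two windows of parameters also remain.

- When $(1+c)\varepsilon_1<\varepsilon_2<C\varepsilon_1\sqrt{\log(1/\varepsilon_1)}$, Theorem 3 applies, but we do not know whether any polynomial saving is possible.
- When $\varepsilon_2$ is within a logarithmic factor of $\sqrt{\varepsilon_1}$, or larger, our bounds do not determine the exponent.

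Theorem 1 is tight up to logarithms for each fixed $\varepsilon_2$. We do not claim that its dependence on $\varepsilon_2$ is optimal as $\varepsilon_2\to0$.

## 6 Conclusion

For Gaussian halfspaces, estimating the best error from a polynomial pool costs as many labels as learning, up to logarithmic factors. Polynomial savings are available for coarse approximations, at a rate governed by $\varepsilon_2^4/\varepsilon_1^2$. The complex-shift argument uses only the near-orthogonality of the pool, so it may apply to other hidden-direction problems with adaptively selected data.

## Appendix A. Technical tools

Let $d=n-1$, and write an example as $x=(x_0,x')\in\mathbb R\times\mathbb R^d$. The hidden parameter is $w\sim N(0,I_d)$, and $z_w(x)=\langle w,x'\rangle/\sqrt d$.

For fixed $w$ we have $z_w(x)\sim N(0,r^2)$ with $r=\|w\|/\sqrt d$, independently of $x_0$. Call $w$ *typical* if $|r-1|\le n^{-1/4}$. By Chebyshev's inequality, $w$ is typical with probability at least $0.99$. For typical $w$, the law $N(0,r^2)$ is within total variation $Cn^{-1/4}$ of $N(0,1)$.

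For the $\ell$-th pool example, put $v_\ell=x_\ell'/\sqrt d$ and $z_\ell=\langle w,v_\ell\rangle$. Let $G$ be the Gram matrix of the $v_\ell$, and let $G_S$ be its restriction to $S\subseteq[u]$.

**Lemma A.1 (Good pools).** *With probability at least $0.99$, every $S\subseteq[u]$ of size $j\le d/L$ satisfies*
$$\|G_S-I\|_{\rm op}\le\delta_j:=15\sqrt{jL/d}.$$
*We call such a pool good. In a good pool, every entry of $G-I$ has absolute value at most $\mu:=22\sqrt{L/d}$.*

*Proof.* The singular values of a $j\times d$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt j+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=2\sqrt{jL}$. The total failure probability over all $j$ and $S$ is at most $2\sum_{j\ge1}u^ju^{-2j}\le0.01$.

Otherwise $\|G_S-I\|_{\rm op}\le2s+s^2\le5s$, where $s=3\sqrt{jL/d}\le3$. The entrywise bound is the case $j=2$. ∎

We say that labels are *drawn from* $m:\mathbb R^n\to[-1,1]$ if, given the pool, they are independent signs with means $m(x_\ell)$.

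**Lemma A.2 (Reduction to two mixtures).** *Let $m_{\rm yes}$ and $m_{\rm no}$ be random functions, independent of the pool, such that*
$$\mathbb P(\operatorname{opt}(m_{\rm yes})<\varepsilon_1)\ge0.99,\qquad \mathbb P(\operatorname{opt}(m_{\rm no})>\varepsilon_2)\ge0.99.$$
*Suppose that for every good pool and every deterministic strategy making $q$ distinct queries, the transcripts with labels drawn from $m_{\rm yes}$ and from $m_{\rm no}$ are within total variation $0.1$. Then no $(u,q)$-algorithm is an $(\varepsilon_1,\varepsilon_2)$-tester.*

*Proof.* We first show that a tester is also correct on labels drawn from a fixed $m$. Partition $\mathbb R^n$ into $M$ slabs of Gaussian measure $1/M$. Give the slabs independent uniform variables $U_1,\dots,U_M\in[-1,1]$, and set $f(x)=\operatorname{sign}(m(x)-U_j)$ on slab $j$.

For each $h\in\mathcal H$, the random variable $\mathbb E_x[fh]$ has mean $\mathbb E_x[mh]$ and variance at most $1/M$. Since $\mathcal H$ has finite nets at every scale, $\operatorname{opt}(f)\to\operatorname{opt}(m)$ in probability as $M\to\infty$. With probability at least $1-u^2/M$ the pool examples fall in distinct slabs, and their labels are then drawn from $m$. Letting $M\to\infty$, the tester accepts with probability at least $2/3$ if $\operatorname{opt}(m)<\varepsilon_1$, and at most $1/3$ if $\operatorname{opt}(m)>\varepsilon_2$.

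Its acceptance probabilities under the two mixtures therefore differ by at least $0.66-0.34=0.32$. On the other hand, we may condition on the pool and on the tester's randomness, and pad its queries to $q$ distinct ones. The hypothesis and Lemma A.1 then bound the difference by $0.11$. ∎

The last tool is a weighted Markov–Bernstein inequality of a classical type (Freud, 1977). We include a proof.

**Lemma A.3.** *Let $P$ be a polynomial of degree at most $k$, where $k\ge1$. Let $F=P\varphi$ and $M=\max_{\mathbb R}|F|$. Then $|F'|\le9\sqrt k\,M$ on $\mathbb R$.*

*Proof.* After rescaling, we may take $F(\zeta)=P(\zeta)e^{-\zeta^2/2}$. On $[-\sqrt k,\sqrt k]$ we have $|P|\le Me^{k/2}$. Bernstein's growth inequality then gives $|P(\zeta)|\le Me^{k/2}(1+2|\zeta|/\sqrt k)^k$ for all complex $\zeta$. For $\zeta=s+\mathrm it$ with $|t|\le\sqrt k$, it follows that
$$|F(\zeta)|\le Me^{k}3^k\exp\big(\tfrac23\sqrt k|s|-\tfrac12s^2\big)\le Me^{3k}.$$
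By the three-lines theorem, $|F(s+\mathrm it)|\le Me^{3\sqrt k|t|}$ on this strip. Cauchy's estimate on a circle of radius $1/(3\sqrt k)$ gives $|F'|\le3e\sqrt k\,M$. ∎

## Appendix B. Ingster's method with a complex shift

Fix a pool and a deterministic strategy that makes distinct queries $I_1,\dots,I_q$. Given $w$ and the past, the answer $y_s$ at step $s$ has density $\pi_{s,I_s}(\cdot\mid z_{I_s})$ with respect to a fixed measure.

We assume that each map $z\mapsto\pi_{s,\ell}(y\mid z)$ is positive on $\mathbb R$ and extends to an entire function that is bounded on every horizontal strip. A step is *blank* if its densities do not depend on $z$. Let $\tau$ be the transcript, and let $E_\ell$ be the event that $\ell$ is not queried at any non-blank step. The norms $\|\cdot\|_p$ refer to the joint law of $(w,\tau)$.

**Lemma B.1.** *Fix $\ell\in[u]$, $\zeta\in\mathbb C$, $p\ge1$ and $B\ge0$. Suppose that for every non-blank step $s$, every $\ell'\ne\ell$ and every real $z$,*
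$$\mathbb E_{y\sim\pi_{s,\ell'}(\cdot\mid z)}\left|\frac{\pi_{s,\ell'}(y\mid z+\zeta G_{\ell\ell'})}{\pi_{s,\ell'}(y\mid z)}\right|^p\le e^{pB}.$$
*Then*
$$\Big\|\mathbf 1_{E_\ell}\,\mathbb E\big[e^{\zeta z_\ell-\zeta^2G_{\ell\ell}/2}\mid\tau\big]\Big\|_p\le e^{qB}.$$

*Proof.* For a fixed transcript, let $Z_\tau(w)=\prod_s\pi_{s,I_s}(y_s\mid\langle w,v_{I_s}\rangle)$. For real $\zeta$, translating the Gaussian measure gives
$$\mathbb E_w\big[e^{\zeta z_\ell-\zeta^2G_{\ell\ell}/2}Z_\tau(w)\big]=\mathbb E_w\big[Z_\tau(w+\zeta v_\ell)\big].$$
Both sides are entire in $\zeta$, by the boundedness assumption. The identity therefore holds for all complex $\zeta$. Dividing by $\mathbb E_wZ_\tau(w)$ gives
$$\mathbb E\big[e^{\zeta z_\ell-\zeta^2G_{\ell\ell}/2}\mid\tau\big]=\mathbb E\Big[\prod_sR_s\,\Big|\,\tau\Big],\qquad
R_s=\frac{\pi_{s,I_s}(y_s\mid z_{I_s}+\zeta G_{\ell I_s})}{\pi_{s,I_s}(y_s\mid z_{I_s})}.$$

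Let $\tilde R_s=0$ if step $s$ is non-blank and $I_s=\ell$, and let $\tilde R_s=R_s$ otherwise. Then $\mathbf 1_{E_\ell}\prod_sR_s=\prod_s\tilde R_s$. By Jensen's inequality, the $p$-th power of the norm in the lemma is at most $\mathbb E\prod_s|\tilde R_s|^p$.

Given $w$ and the first $s-1$ answers, the factor $|\tilde R_s|^p$ has expectation at most $e^{pB}$. Applying the tower property $q$ times gives the bound $e^{pqB}$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Construction of hard instances and proof of Theorem 1

Assume that $\rho\le1/40$. Put
$$\Delta=\varepsilon_2-\varepsilon_1,\qquad K=4\sqrt{\log(1/\rho)},\qquad\beta_0=5K\rho .$$
Choose $\nu$ with $\varepsilon_2<\nu<\min\{1/2,\varepsilon_2+\Delta\}$. Define $a$ by $\mathbb P(|x_0|\le a)=2\nu$, and let $\sigma=\min\{a,1\}/K$.

**Reference model.** Let $m_{\rm no}(x)=\operatorname{sign}(x_0)\,\mathbf 1\{|x_0|>a\}$.

**Alternatives.** A *signal* is a jointly measurable family of functions $g_t:\mathbb R\to[-1,1]$, indexed by $|t|\le1$, such that
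$$\mathbb E_{z\sim N(0,r^2)}\big[g_t(z)\operatorname{sign}(z+t)\big]\ge\beta_0
\quad\text{whenever }|t|\le1,\ |r-1|\le n^{-1/4}.\tag{1}$$
Given a signal, draw $w\sim N(0,I_d)$ and set
$$m_{\rm yes}(x)=m_{\rm no}(x)+\mathbf 1\{|x_0|\le\sigma\}\,g_{x_0/\sigma}(z_w(x)).$$

**Proposition C.1.** *We have $\operatorname{opt}(m_{\rm no})>\varepsilon_2$. For typical $w$, we have $\operatorname{opt}(m_{\rm yes})<\varepsilon_1$.*

To compare transcripts, fix the pool. Let $g_\ell$ be the function $g_{x_{\ell,0}/\sigma}$ if $|x_{\ell,0}|\le\sigma$, and zero otherwise. Give example $\ell$ a sign that is fair under the reference model and has mean $g_\ell(z_\ell)$ under the alternative. Its label equals this sign if $|x_{\ell,0}|\le a$, and equals $\operatorname{sign}(x_{\ell,0})$ otherwise. It therefore suffices to compare transcripts of these signs.

The next two propositions hold for every good pool and every deterministic strategy with $q$ distinct queries.

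**Proposition C.2.** *Suppose that each $g_\ell$ has vanishing Hermite coefficients in degrees $0,\dots,7$. If $q\le cn/L$, then the two transcripts are within total variation $0.1$.*

**Proposition C.3.** *Let $\lambda=\sqrt{12L}$, and suppose that $g_\ell(z)=\beta_\ell\sin(\lambda z+\phi_\ell)$ with $0\le\beta_\ell\le\beta\le1/2$. If $q\le1/(24\beta^2\lambda^2\mu^2)$, then the two transcripts are within total variation $0.1$.*

**Proof of Theorem 1.** We exhibit one signal for each proposition and apply Lemma A.2.

*First signal.* Let $P_t$ be the projection of $\operatorname{sign}(\cdot+t)$ onto polynomials of degree at most $7$, in $L^2([-2,2],\varphi)$. Set
$$g_t=c'\,\mathbf 1_{[-2,2]}\big(\operatorname{sign}(\cdot+t)-P_t\big),$$
where the absolute constant $c'$ makes $|g_t|\le1$ for all $|t|\le1$. The Hermite coefficients of $g_t$ vanish through degree $7$.

At $r=1$, the left side of (1) equals $c'\int_{-2}^2(\operatorname{sign}(z+t)-P_t(z))^2\varphi(z)\,dz$. This is positive and continuous in $t$, so it is at least an absolute constant. Passing to $|r-1|\le n^{-1/4}$ changes it by at most $Cn^{-1/4}$. Hence (1) holds once $\rho$ is below an absolute constant, and Proposition C.2 gives $q\ge cn/L$.

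*Second signal.* Let $\beta=4\lambda\beta_0$. If $\beta>1/2$, then $\rho^2L\log(1/\rho)\ge c$, and the bound just proved already implies the theorem. Otherwise set $g_t(z)=\beta\sin(\lambda(z+t))$.

Let $\varphi_r$ be the density of $N(0,r^2)$. Then $|z+t|$ has density $F(s)=\varphi_r(s-t)+\varphi_r(s+t)$ on $[0,\infty)$. Integrating by parts twice,
$$\mathbb E\sin(\lambda|z+t|)=\frac{F(0)}\lambda-\frac1{\lambda^2}\int_0^\infty\sin(\lambda s)F''(s)\,ds
\ge\frac{2\varphi_r(t)}{\lambda}-\frac{\|\varphi_r''\|_1}{\lambda^2}.$$
For $|t|\le1$ and $r\in[0.9,1.1]$, we have $2\varphi_r(t)\ge0.47$ and $\|\varphi_r''\|_1\le1.2$. Since $\lambda\ge6$, the right side is at least $1/(4\lambda)$, which proves (1). Proposition C.3 now gives
$$q\ge\frac1{24\beta^2\lambda^2\mu^2}\ge\frac{cn}{\rho^2L^3\log(1/\rho)}.\qquad∎$$

### C.2 Proof of Proposition C.1

For any $m$ we have $\operatorname{opt}(m)\ge\frac12(1-\mathbb E|m|)$. Hence $\operatorname{opt}(m_{\rm no})\ge\nu>\varepsilon_2$.

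Now let $w$ be typical, and write $z=z_w(x)$. The halfspace $h=\operatorname{sign}(z+x_0/\sigma)$ can differ from $\operatorname{sign}(x_0)$ only when $|x_0|\le\sigma|z|$. By (1),
$$\operatorname{opt}(m_{\rm yes})\le\nu+\mathbb P(a<|x_0|\le\sigma|z|)-\tfrac12\beta_0\,\mathbb P(|x_0|\le\sigma).$$

Since $a/\sigma\ge K$ and $r\le1.1$,
$$\mathbb P(a<|x_0|\le\sigma|z|)\le0.8\,\sigma\,\mathbb E(|z|-K)_+\le\sigma e^{-K^2/8}=\sigma\rho^2\le0.04\,\sigma\beta_0 .$$
Since $\sigma\le1$, we also have $\mathbb P(|x_0|\le\sigma)\ge0.48\sigma$.

Finally, $2\nu\le2a\varphi(0)$ and $2\nu\le1$ together give $\sigma\ge2\nu/K$. Therefore
$$\operatorname{opt}(m_{\rm yes})\le\nu-0.2\,\sigma\beta_0\le\nu-2\nu\rho<(\varepsilon_2+\Delta)-2\Delta=\varepsilon_1.\qquad∎$$

### C.3 Proof of Proposition C.2

Consider a transcript with query set $Q$ and answers $(y_\ell)_{\ell\in Q}$. Its likelihood ratio against the reference model is
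$$\mathbb E_w\prod_{\ell\in Q}\big(1+y_\ell g_\ell(z_\ell)\big)=1+\sum_{\emptyset\ne S\subseteq Q}\Big(\prod_{\ell\in S}y_\ell\Big)\,\mathbb E_w\prod_{\ell\in S}g_\ell(z_\ell).\tag{2}$$

Fix $S$ of size $j$, and let $\delta=\delta_j$. For small $c$ we have $3\delta\le1$. Write $G_S=(1-\delta)I+\delta\Sigma$, where $0\preceq\Sigma\preceq2I$. Then $(z_\ell)_{\ell\in S}$ has the law of $\sqrt{1-\delta}\,\xi+\sqrt\delta\,\xi'$, for independent $\xi\sim N(0,I)$ and $\xi'\sim N(0,\Sigma)$. Integrating out $\xi$ gives
$$\mathbb E_w\prod_{\ell\in S}g_\ell(z_\ell)=\mathbb E\prod_{\ell\in S}T_{\sqrt\delta}\,g_\ell(\xi'_\ell).$$

Mehler's formula gives $\sum_i3^{-i}H_i(t)^2=(9/8)^{1/2}e^{t^2/4}$. Using Cauchy–Schwarz and the vanishing coefficients, we obtain
$$|T_{\sqrt\delta}\,g_\ell(t)|\le1.03\,(3\delta)^4e^{t^2/8}.$$
Since $\mathbb E e^{\|\xi'\|^2/8}\le2^{j/2}$, the term of (2) indexed by $S$ has absolute value at most $\big(1.5(3\delta_j)^4\big)^j\le(Cj^2L^2/d^2)^j$.

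There are at most $(eq/j)^j$ sets of size $j$, and $j\le q$. So (2) differs from $1$ by at most
$$\sum_{j\ge1}\big(eCq^2L^2/d^2\big)^j\le0.1 .$$
This holds for every transcript, which proves the claim. ∎

### C.4 Proof of Proposition C.3

Write $\pi(y\mid z)=\frac12(1+yg_{\ell'}(z))$, which is at least $1/4$ for real $z$. For complex $\theta$ with $\lambda|\theta|\le1$, the differences $D_y=\pi(y\mid z+\theta)-\pi(y\mid z)$ satisfy
$$D_{+1}+D_{-1}=0,\qquad |D_y|\le\tfrac\beta2\lambda|\theta|\cosh(1)\le0.8\,\beta\lambda|\theta|.$$
The first-order terms cancel in the second moment, so
$$\sum_y\frac{|\pi(y\mid z+\theta)|^2}{\pi(y\mid z)}=1+\sum_y\frac{|D_y|^2}{\pi(y\mid z)}\le\exp\big(6\beta^2\lambda^2|\theta|^2\big).$$

Take $\zeta=\mathrm i\lambda$ and $\theta=\zeta G_{\ell\ell'}$. Then $\lambda|\theta|\le\lambda^2\mu\le1$, because $L\le n^{1/4}$ and $n$ is large. So Lemma B.1 applies with $p=2$ and $B=3\beta^2\lambda^4\mu^2$. The assumption on $q$ gives $qB\le\lambda^2/8$.

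Let $\tau_{t-1}$ be the first $t-1$ steps under the alternative. Since $G_{\ell\ell}\ge3/4$, applying the lemma to these steps gives
$$\mathbb E\Big[\mathbf 1\{I_t=\ell\}\,\big|\mathbb E[e^{\mathrm i\lambda z_\ell}\mid\tau_{t-1}]\big|\Big]\le e^{-3\lambda^2/8+\lambda^2/8}=u^{-3}.\tag{3}$$

Let $\mathbb P^{(t)}$ be the law of the transcript when the first $t$ answers follow the alternative and the rest are fair signs. By (3),
$$D_{\rm TV}\big(\mathbb P^{(t)},\mathbb P^{(t-1)}\big)=\tfrac12\,\mathbb E\big|\mathbb E[g_{I_t}(z_{I_t})\mid\tau_{t-1}]\big|\le u^{-2}.$$
Summing over $t\le q\le u$ gives $D_{\rm TV}(\mathbb P^{(q)},\mathbb P^{(0)})\le1/u\le0.1$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Construction of hard instances and proof of Theorem 3

Put
$$a=20\varepsilon_2,\qquad k=\big\lfloor(\varepsilon_1/16a^2)^2\big\rfloor,\qquad\eta=\varepsilon_1^2/4 .$$
The hypothesis of the theorem, with $c$ small, gives $k\ge1$ and $a\le1$. We also have $162ka^2\le1/4$, because $\varepsilon_1<\varepsilon_2$. Let $\psi_0(z)=\operatorname{sign}(z)\mathbf 1\{|z|\le a\}$.

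**Lemma D.1.** *There is a function $\chi$ with $|\chi|\le1/4$ and $\int|\chi|\varphi\le8a^2\sqrt k$ that has the same Hermite coefficients as $\psi_0$ in degrees $0,\dots,k$.*

Define
$$g_{\rm yes}(z)=\operatorname{sign}(z)\big(1-|\chi(z)|\big),\qquad g_{\rm no}=g_{\rm yes}-\psi_0+\chi .$$
Both take values in $[-1,1]$, and $|g_{\rm no}|\le2|\chi|\le1/2$ on $[-a,a]$. The difference $\psi=g_{\rm yes}-g_{\rm no}$ has vanishing Hermite coefficients through degree $k$.

Let $T=T_{\sqrt{1-\eta}}$. For $b\in\{{\rm yes},{\rm no}\}$, draw $w\sim N(0,I_d)$ and set $m_b(x)=Tg_b(z_w(x))$. Equivalently, the label has mean $g_b(Y)$, where $Y=\sqrt{1-\eta}\,z_w(x)+\sqrt\eta\,\xi$ and $\xi$ is a fresh standard normal variable.

**Proposition D.2.** *Let $\kappa=\mu+qL\mu^2/\eta$, and suppose that $e\kappa\le1/4$. For every good pool and every deterministic strategy with $q$ distinct queries, the two transcripts are within total variation $11q(e\kappa)^{(k+1)/2}$.*

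**Proof of Theorem 3.** We first compute the distances for $z\sim N(0,1)$. Under the yes model, the halfspace $\operatorname{sign}(z)$ has error at most
$$\tfrac12\mathbb E|\chi(Y)|+\mathbb P(\operatorname{sign}Y\ne\operatorname{sign}z)\le4a^2\sqrt k+\tfrac12\sqrt\eta\le\varepsilon_1/2 .$$
Under the no model, Jensen's inequality shows that every halfspace has error at least
$$\tfrac12\mathbb E\big[1-|Tg_{\rm no}(z)|\big]\ge\tfrac12\mathbb E\big[1-|g_{\rm no}(Y)|\big]\ge\tfrac14\cdot0.48a>2\varepsilon_2 .$$
For typical $w$, both bounds change by at most $Cn^{-1/4}$. This is less than $\varepsilon_1/2$ for large $n$, so the distance conditions of Lemma A.2 hold.

Let $N=c_1\varepsilon_1^2n/L^2$. We choose the absolute constant $c_1$ so that $e\mu\le N^{-1/2}/8$ and $eL\mu^2/\eta\le1/N$. For large $n$ we have $N\ge1$.

Let $\alpha=(k+1)/(k+3)\ge1/2$, and suppose that $q\le N^\alpha/30$. Then $e\kappa\le N^{\alpha-1}/4$, and Proposition D.2 bounds the total variation by
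$$11q\cdot\tfrac14N^{-\alpha}<0.1 .$$
By Lemma A.2, every tester has $q>N^\alpha/30$. The theorem follows because $1-\alpha=2/(k+3)\le C\varepsilon_2^4/\varepsilon_1^2$. ∎

### D.2 Proof of Lemma D.1

The functions that satisfy the two size constraints form a convex, weakly compact subset $\mathcal K$ of $L^2(\varphi)$. Its projection onto polynomials of degree at most $k$ is therefore convex and compact. By the separation theorem, it suffices to find, for each nonzero polynomial $P$ of degree at most $k$, some $\chi\in\mathcal K$ with $\int P\chi\varphi\ge\int P\psi_0\varphi$.

Let $F=P\varphi$ and $M=\max|F|$. By Lemma A.3,
$$\int P\psi_0\varphi=\int_0^a\big(F(z)-F(-z)\big)\,dz\le9\sqrt k\,Ma^2 .$$
The same lemma shows that $|F|\ge M/2$ on the interval $J$ of length $1/(9\sqrt k)$ centered at a maximizer of $|F|$.

Take $\chi=162ka^2\operatorname{sign}(F)\mathbf 1_J$. Then $|\chi|\le1/4$ and $\int|\chi|\varphi\le162ka^2\cdot0.4/(9\sqrt k)\le8a^2\sqrt k$, so $\chi\in\mathcal K$. Moreover,
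$$\int P\chi\varphi\ge162ka^2\cdot\frac{M}{18\sqrt k}=9\sqrt k\,Ma^2.\qquad∎$$

### D.3 Proof of Proposition D.2

**Step 1: hybrids.** Let $\mathbb P^{(t)}$ use $g_{\rm no}$ for the first $t$ answers and $g_{\rm yes}$ for the rest.

Fix $t$, and consider the following auxiliary experiment. At each step $s\ne t$, the strategy receives the real number $Y_s$. It then uses a private random seed to draw a label with mean $g_{\rm no}(Y_s)$ if $s<t$, and $g_{\rm yes}(Y_s)$ if $s>t$. Step $t$ is blank and returns a fair sign $y_t$. Let $\tau$ contain all answers and the seed. Expectations below refer to this experiment.

The two hybrids $\mathbb P^{(t)}$ and $\mathbb P^{(t-1)}$ are obtained by reweighting this experiment by $1+y_tTg_{\rm no}(z_{I_t})$ and $1+y_tTg_{\rm yes}(z_{I_t})$, respectively. Queries are distinct, so $E_\ell$ holds whenever $I_t=\ell$. Hence
$$D_{\rm TV}\big(\mathbb P^{(t)},\mathbb P^{(t-1)}\big)\le\mathbb E\max_\ell|X_\ell|,\qquad X_\ell=\mathbf 1_{E_\ell}\,\mathbb E[T\psi(z_\ell)\mid\tau].\tag{4}$$

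**Step 2: posterior Hermite moments.** Shifting the mean of the $N(\cdot,\eta)$ density by a complex number $\theta$ gives a likelihood ratio whose $p$-th absolute moment is
$$\exp\left(\frac{p(p-1)(\operatorname{Re}\theta)^2+p(\operatorname{Im}\theta)^2}{2\eta}\right)\le\exp\left(\frac{p^2|\theta|^2}{2\eta}\right).$$
We apply Lemma B.1 for each value of the seed, with $p=L$ and $B=L\mu^2|\zeta|^2/(2\eta)$. Since $|G_{\ell\ell}-1|\le\mu$, we get, for every $\zeta\in\mathbb C$,
$$\Big\|\mathbf 1_{E_\ell}\,\mathbb E\big[e^{\zeta z_\ell-\zeta^2/2}\mid\tau\big]\Big\|_L\le e^{\kappa|\zeta|^2/2}.$$

The conditional expectation is entire in $\zeta$, with Taylor coefficients $\mathbb E[H_j(z_\ell)\mid\tau]/\sqrt{j!}$. Cauchy's formula on the circle $|\zeta|^2=j/\kappa$, together with Minkowski's inequality, gives
$$\big\|\mathbf 1_{E_\ell}\,\mathbb E[H_j(z_\ell)\mid\tau]\big\|_L\le\sqrt{j!}\,(e\kappa/j)^{j/2}\le(e\kappa)^{j/2}.$$

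**Step 3: summing.** The Hermite series of $T\psi$ converges in $L^2(\varphi)$. It also converges in $L^1$ under the law $N(0,G_{\ell\ell})$ of $z_\ell$, because $G_{\ell\ell}<2$. Its coefficients vanish through degree $k$ and have absolute value at most $2$. Thus
$$\|X_\ell\|_L\le2\sum_{j>k}(e\kappa)^{j/2}\le4(e\kappa)^{(k+1)/2}.$$
Finally, $\mathbb E\max_\ell|X_\ell|\le u^{1/L}\max_\ell\|X_\ell\|_L$ and $u^{1/L}=e$. Summing (4) over $t$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

Let $b=\mathbb E[f(x)x]$. When $b\ne0$, put $v=b/\|b\|$, $t=\langle v,x\rangle$ and $a_j=\mathbb E[f(x)H_j(t)]$. Let $A_0=\mathbb Ef$ and $A_j=\|b\|^ja_j$ for $j\ge1$, with $A_j=0$ when $b=0$. In particular, $A_1=\|b\|^2$.

### E.1 Hermite coefficients along the Chow vector

**Lemma E.1.** *For $k\ge1$ and $\alpha\in(0,1)$, the numbers $A_0,\dots,A_k$ can all be estimated to within $\alpha$, with probability at least $0.9$, from $C^k\alpha^{-2}n^{k/(k+1)}$ random examples.*

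*Proof.* Let $\mathbf H_j(x)$ be the symmetric Hermite tensor, defined by $\langle\mathbf H_j(x),v^{\otimes j}\rangle=H_j(\langle v,x\rangle)$ for unit vectors $v$. It satisfies $\mathbb E\langle\mathbf H_j(x),U\rangle^2\le\|U\|_F^2$ for every tensor $U$. Hence $\mathbf T_j=\mathbb E[f\mathbf H_j]$ has $\|\mathbf T_j\|_F\le1$. We also have $\|b\|\le1$ and $A_j=\langle\mathbf T_j,b^{\otimes j}\rangle$.

Draw $k+1$ independent batches of $N$ examples. Use the first $k$ to form empirical means $\hat b_1,\dots,\hat b_k$ of $f(x)x$. Use the last to form the empirical means $\hat{\mathbf T}_j$ of $f(x)\mathbf H_j(x)$. The estimator
$$\hat A_j=\langle\hat{\mathbf T}_j,\ \hat b_1\otimes\cdots\otimes\hat b_j\rangle$$
is unbiased.

Given the $\hat b_i$, its variance is at most $N^{-1}\prod_{i\le j}\|\hat b_i\|^2$. This has expectation at most $(1+n/N)^j/N$.

Next write $\hat b_i=b+e_i$, where $\operatorname{Cov}(e_i)\preceq I/N$. The conditional mean $\langle\mathbf T_j,\bigotimes_i\hat b_i\rangle$ differs from $A_j$ by $2^j-1$ orthogonal terms, one for each nonempty set of the $e_i$. Each term has second moment at most $1/N$. Therefore
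$$\operatorname{Var}(\hat A_j)\le\frac{2^j+(1+n/N)^j}{N}.$$

For $N\ge Rn^{k/(k+1)}$ with $R\ge1$, this is at most $2^{k+1}/R$. Take $R=10(k+1)2^{k+1}\alpha^{-2}$, and apply Chebyshev's inequality and a union bound. ∎

### E.2 A smoothed measure of error

We use the sine integral $\operatorname{Si}(s)=\int_0^s\frac{\sin y}{y}\,dy$. It is odd, it is bounded in absolute value by $2$, and it satisfies $0.9\min\{s,1\}\le\operatorname{Si}(s)\le s$ for $s\ge0$. Since $\operatorname{Si}'(s)=\int_0^1\cos(\omega s)\,d\omega$, all of its derivatives are bounded by $1$.

Put
$$\lambda=\max\{1,100\varepsilon_1/\varepsilon_2^2\},\qquad\Theta=\{\theta:\bar\Phi(|\theta|)\ge\varepsilon_2/2\}.$$
With $C$ large in the hypothesis of the theorem, we have $\lambda\varepsilon_2\le8$ and $\varepsilon_1\le0.2\varepsilon_2$. The inequality $\varphi(\theta)\ge\max\{|\theta|,3/4\}\,\bar\Phi(|\theta|)$ shows that
$$\varphi(\theta)\ge\max\{|\theta|,3/4\}\,\varepsilon_2/2\qquad\text{for }\theta\in\Theta.\tag{5}$$

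For $\theta\in\Theta$, define $h_\theta=\operatorname{sign}(t-\theta)$, $\psi_\theta(t)=\operatorname{Si}\big(\lambda\varphi(\theta)(t-\theta)\big)$ and
$$D(\theta)=\mathbb E\big[\psi_\theta(t)(h_\theta-f)\big]=2\,\mathbb E\big[|\psi_\theta(t)|\,\mathbf 1\{f\ne h_\theta\}\big].$$
Let $p_0=\frac12(1-|\mathbb Ef|)$ be the distance from $f$ to the nearer constant function.

**Lemma E.2.**

*(a) If $\operatorname{opt}(f)\ge\varepsilon_2$ and $b\ne0$, then $D(\theta)\ge0.15\lambda\varepsilon_2^2$ for all $\theta\in\Theta$.*

*(b) If $\operatorname{opt}(f)\le\varepsilon_1$ and $p_0\ge0.7\varepsilon_2$, then $\|b\|\ge0.7\varepsilon_2$, and $D(\theta)\le0.05\lambda\varepsilon_2^2$ for some $\theta\in\Theta$.*

*Proof.* (a) Let $s=\varepsilon_2/(8\varphi(\theta))$. By (5) we have $|\theta|s\le1/4$. The slab $|t-\theta|\le s$ therefore has measure at most $2s\varphi(\theta)e^{1/4}\le\varepsilon_2/3$.

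Outside the slab, $|\psi_\theta|\ge0.9\lambda\varepsilon_2/8$, and $f\ne h_\theta$ on a set of measure at least $2\varepsilon_2/3$. Hence $D(\theta)\ge0.15\lambda\varepsilon_2^2$.

(b) Let $h=\operatorname{sign}(\langle w,x\rangle-\theta)$ be an optimal halfspace. It is not constant, since $p_0>\varepsilon_1$, so we may take $\|w\|=1$. We have $\bar\Phi(|\theta|)\ge p_0-\varepsilon_1\ge\varepsilon_2/2$, so $\theta\in\Theta$.

A standard normal variable $\xi$ satisfies $\mathbb E[|\xi|\mathbf 1_E]\le C\varepsilon_1\sqrt{\log(1/\varepsilon_1)}$ for every event $E$ of probability at most $\varepsilon_1$. Since $\mathbb E[h(x)x]=2\varphi(\theta)w$, the hypothesis of the theorem gives
$$\|b-2\varphi(\theta)w\|\le\varepsilon_2/100 .$$
By (5), this implies $\|b\|\ge0.7\varepsilon_2$. It also implies $\|v-w\|\le\varepsilon_2/(100\varphi(\theta))$.

Since $\mathbb Eh=\mathbb Eh_\theta$,
$$\mathbb E\big[|t-\theta|\,\mathbf 1\{h\ne h_\theta\}\big]=\tfrac12\mathbb E\big[(t-\theta)(h_\theta-h)\big]=\varphi(\theta)\big(1-\langle v,w\rangle\big)=\tfrac12\varphi(\theta)\|v-w\|^2 .$$
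We use $|\psi_\theta|\le2$ on $\{f\ne h\}$, and $|\psi_\theta|\le\lambda\varphi(\theta)|t-\theta|$ on $\{h\ne h_\theta\}$. This gives
$$D(\theta)\le4\varepsilon_1+\lambda\varphi(\theta)^2\|v-w\|^2\le(0.04+10^{-4})\lambda\varepsilon_2^2.\qquad∎$$

### E.3 Algorithm and guarantee

Let
$$k=\big\lceil6\lambda^2+2\log_2(100/\varepsilon_2^2)\big\rceil,$$
which has the order claimed in the theorem. Write $\hat\psi_{\theta,j}$ for the Hermite coefficients of $\psi_\theta$. Apply Lemma E.1 with $\alpha=(\varepsilon_2/2)^{C'k}$, where $C'$ is a large absolute constant. Then proceed as follows.

1. Accept if $\frac12(1-|\hat A_0|)\le0.8\varepsilon_2$.
2. Otherwise, let $\hat s=\max\{\hat A_1,0\}^{1/2}$, and reject if $\hat s<0.6\varepsilon_2$.
3. Otherwise, let $\hat a_j=\hat A_j/\hat s^{\,j}$ and
$$\hat D(\theta)=\mathbb E[\psi_\theta h_\theta]-\sum_{j\le k}\hat\psi_{\theta,j}\,\hat a_j .$$
Accept if and only if $\inf_{\theta\in\Theta}\hat D(\theta)\le0.1\lambda\varepsilon_2^2$.

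The term $\mathbb E[\psi_\theta h_\theta]$ is a one-dimensional Gaussian integral that does not depend on $f$. The number of labels is $(2/\varepsilon_2)^{Ck}n^{k/(k+1)}$, as required.

Condition on the success of Lemma E.1. Then $p_0$ is estimated to within $0.1\varepsilon_2$, and $|\hat s-\|b\||\le\sqrt\alpha\le0.1\varepsilon_2$.

If step 1 accepts, then $\operatorname{opt}(f)\le p_0<\varepsilon_2$, so accepting is allowed. Otherwise $p_0\ge0.7\varepsilon_2$. By Lemma E.2(b), step 2 then does not reject any $f$ with $\operatorname{opt}(f)\le\varepsilon_1$.

If step 3 is reached, then $\|b\|\ge\varepsilon_2/2$. For all $j\le k$,
$$|\hat a_j-a_j|\le(2/\varepsilon_2)^k\alpha+Ck\sqrt\alpha/\varepsilon_2\le\frac{\varepsilon_2^2}{100\sqrt{k+1}} .$$

We have $\mathbb E[\psi_\theta f]=\sum_j\hat\psi_{\theta,j}a_j$, with $\sum_ja_j^2\le1$ and $\sum_j\hat\psi_{\theta,j}^2\le4$. Gaussian integration by parts gives $|\hat\psi_{\theta,j}|=|\mathbb E\psi_\theta^{(j)}|/\sqrt{j!}\le\lambda^j/\sqrt{j!}$ for $j\ge1$. Hence
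$$\sum_{j>k}\hat\psi_{\theta,j}^2\le\sum_{j>k}(e\lambda^2/j)^j\le2^{-k}\le(\varepsilon_2^2/100)^2 .$$

By Cauchy–Schwarz, $|\hat D(\theta)-D(\theta)|\le0.03\varepsilon_2^2$ for all $\theta\in\Theta$ simultaneously. Since $\lambda\ge1$, Lemma E.2 shows that step 3 accepts when $\operatorname{opt}(f)\le\varepsilon_1$ and rejects when $\operatorname{opt}(f)\ge\varepsilon_2$. The tester is therefore correct with probability at least $0.9$. ∎
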